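# Exact Posterior Sampling under a Log-Sobolev Inequality in Gradient Tracking based Decentralized Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhar, Bai, George and Busart (2025) bound the KL error of their gradient tracking Langevin algorithm (GT-DULA) by decaying terms plus a bias of order $\alpha n^3d$, for step size $\alpha$, $n$ agents and dimension $d$. We remove the error altogether under the same assumptions: Lipschitz gradients, a connected network and a log-Sobolev inequality. Our Gradient Tracking Decentralized Exact Sampler (GT-DES) stops after $\tilde O(T\kappa d)$ expected rounds with every agent holding an exact draw from the posterior. Here $T$ is the mixing time of the network and $\kappa$ is the condition number. The posterior need not be log-concave, the network may vary in time, and no agent needs the exact global gradient. The underlying chain has zero bias at a dimension-free constant step size and reaches KL error $\epsilon$ in $\tilde O(T\kappa\log(1/\epsilon))$ expected rounds. With a smaller constant step size, the bias is also zero for mini-batches of any size.

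**Keywords:** decentralized Bayesian learning, gradient tracking, perfect sampling, log-Sobolev inequality, data heterogeneity

## 1. Introduction

When data cannot leave the devices that collected them, Bayesian inference must be carried out through messages between neighbors. The usual method combines Langevin steps with gossip averaging. At a constant step size, it converges to the wrong distribution because time is discretized and the agents disagree.

Gradient tracking reduces the disagreement caused by heterogeneous data, but a bias remains. This paper shows that the same tracking mechanism, equipped with an error certificate, is enough to sample the posterior exactly.

### 1.1. Related Work

Parayil et al. (2020) analyzed decentralized Langevin sampling under a log-Sobolev inequality (LSI). Bhar et al. (2025) added gradient tracking, and their Theorem 2 is the result we improve. For strongly convex local potentials, Gürbüzbalaban et al. (2021) and, on time-varying networks, Bajwa et al. (2025) prove convergence to a neighborhood of the posterior. Kungurtsev et al. (2021) use a decentralized Metropolis correction, but leave convergence of the resulting chain open.

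In the centralized setting, the proximal sampler of Lee et al. (2021) converges geometrically under LSI (Chen et al., 2022). The exact implementation in the latter paper uses function values, an exact minimizer and a step size of order $1/(Ld)$, where $L$ is the smoothness constant. Later samplers use fewer gradients (Chen et al., 2026a,b,c) or fewer parallel rounds (Anari et al., 2024), at a prescribed positive error.

Exact samplers are known for strongly log-concave targets in fixed dimension (Ou and Wang, 2026) and for Lipschitz tilts of a Gaussian (Vence-Nogueira, 2026). The closest work to our main theorem is Göbel et al. (2024). They turn a rapidly mixing finite Markov chain into an exact sampler through a rarely executed exponential-time correction. The correction computes the chain's output distribution, and they list continuous spaces as an open direction.

### 1.2. Contribution

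1. **Exact sampling under LSI (Theorem 4).** Every agent obtains an exact posterior draw at polynomial expected cost. We know of no earlier result of this kind under smoothness and LSI alone, even on one machine. We borrow the rare correction from Göbel et al., but identity (6) lets us perform it without computing any distribution.
2. **Zero bias at a constant step size (Theorem 2).** The step size can be $1/(2L)$, and an iteration takes only polylogarithmically many network mixing times. Heterogeneity enters through logarithms. The contraction rate is that of Chen et al. (2022); our contribution is the exact implementation from inexact gossip.

## 2. Problem Formulation

Agent $i\in\{1,\dots,n\}$ holds data $X_i$. The posterior on $\mathbb R^d$ is

$$p^*\propto e^{-E},\qquad E=\sum_iE_i,\qquad E_i(w)=-\log p(X_i|w)-\tfrac1n\log p(w).$$

Write $F(p)=\mathrm{KL}(p\,\|\,p^*)$. Let $\mathcal L$ be the graph Laplacian, with second smallest and largest eigenvalues $\lambda_2$ and $\lambda_n$. GT-DULA gossips with $I-\beta\mathcal L$. For its network average, Theorem 2 of Bhar et al. (2025) states

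$$F(p(\bar w_{k+1}))\le e^{-\alpha\rho(k+1)}F(p(\bar w_0))+C_F\sigma^k+O_{GT},\qquad O_{GT}\ge\frac{2\alpha n^3dL_1^2}{\rho\beta^2\lambda_2^2}.\tag{1}$$

Here $\sigma<1$, $\rho$ is the LSI constant, and $L_1$ is their bound on local smoothness.

No sharper analysis of GT-DULA can remove the bias. For $E_i=\|w\|^2/(2n)$ and full gradients, its average converges to $\mathcal N(0,(1-\alpha/2)^{-1}I)$, for which $F\ge d\alpha^2/16$. We therefore change the algorithm. As usual, agents compute with real numbers and can draw from explicitly given distributions.

## 3. Methodology

Communication is organized in *phases*. In one phase the agents gossip and flood maxima and minima. They obtain common random numbers by each drawing a candidate and a uniform priority, then flooding the candidate of highest priority.

**Certified gradient tracking.** The *spread* of $n$ vectors is the largest difference between two of them in any coordinate. Given a common anchor $w^\circ$, the agents set $D_i=n\nabla E_i(w^\circ)$, gossip until the spread is at most $\sqrt L$, and store the result. A *query* at a common point $w$ with tolerance $\tau$ starts from the tracking update

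$$D_i(w)=D_i+n\nabla E_i(w)-n\nabla E_i(w^\circ).\tag{2}$$

The agents gossip these vectors until the spread is at most $\tau/\sqrt d$, then return the coordinatewise maximum. Stopping gossip by flooded extrema follows Yadav and Salapaka (2007).

**The chain.** With $\xi_k$ standard Gaussian, GT-DES runs the proximal sampler

$$y_k=w_k+\sqrt\alpha\,\xi_k,\tag{3}$$

$$w_{k+1}\sim p^*(\cdot\,|\,y_k),\qquad p^*(w|y)\propto\exp\Big(-E(w)-\frac{\|w-y\|^2}{2\alpha}\Big).\tag{4}$$

We arrange the draw (4) so that it depends on the gradients only through discrete decisions, such as which cell of a random lattice contains a point. Queries are refined until each decision is certain. Gossip errors then affect the running time but not the law of the sample.

**Stopping with an exact draw.** From (3)–(4) we build a Markov kernel $Q$ whose invariant law $\nu$ can be converted into $p^*$. Let $\Pi$ be the kernel that draws from $\nu$. We ensure $Q\le\frac54\Pi$, so that

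$$\bar Q=3\Pi-2Q\tag{5}$$

is also a Markov kernel preserving $\nu$. Now $Q-\Pi=-\frac12(\bar Q-\Pi)$ and $(Q-\Pi)^M=Q^M-\Pi$, and likewise for $\bar Q$. For every odd $M$ this gives

$$\Pi=\frac{Q^M+2^{-M}\bar Q^M}{1+2^{-M}}.\tag{6}$$

The agents run $\bar Q$ for $M$ steps with probability $1/(2^M+1)$, and otherwise run $Q$ for $M$ steps. A step of $\bar Q$ is expensive, but its cost does not grow with $M$.

## 4. Theoretical Results

**Assumption 1.** Each $\nabla E_i$ is Lipschitz.

**Assumption 2.** A phase takes $T$ rounds. In it, the agents can flood maxima and multiply their values by a doubly stochastic matrix with all entries at least $1/(2n)$. The matrix may be unknown and may change between phases.

**Assumption 3.** The posterior satisfies the LSI $F(p)\le\frac1{2\rho}\mathbb E_p\|\nabla\log(p/p^*)\|^2$.

Every connected undirected graph satisfies Assumption 2. Gossip with $\beta\le1/\lambda_n$ gives $T=\lceil\log(2n)/(\beta\lambda_2)\rceil$, and Chebyshev acceleration gives $T=O(\sqrt{\lambda_n/\lambda_2}\log 2n)$. In both cases the matrix is within $1/(2n)$ of $\mathbf 1\mathbf 1^\top/n$ in operator norm. Its entries are therefore positive, which also guarantees the paths needed for flooding. The same argument covers the time-varying networks of Bajwa et al. (2025).

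We use the following notation.

- $L$ is a Lipschitz constant of the global gradient $\nabla E$, and $\kappa=L/\rho$. We take $\rho\le L$.
- $L_{\rm loc}$ is a common Lipschitz constant of the functions $n\nabla E_i$.
- $\zeta=\max_i\|n\nabla E_i(w^\circ)-\nabla E(w^\circ)\|$ measures heterogeneity, and $T_0=T\log(2+\zeta/\sqrt L)$.
- $\Lambda=\log\big(2+\kappa d+L_{\rm loc}/L+\|\nabla E(w^\circ)\|^2/\rho\big)$.
- *Width* $N$ means $O(N)$ vectors per message and $O(N)$ local gradients per agent per phase.

The agents know $n,T,L,\rho$ and $w^\circ$. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides powers of $\Lambda$ and the one-time cost $T_0$.

**Condition 1.** The agents use full local gradients, $\alpha=1/(2L)$, and $w_0\sim p^*(\cdot\,|\,w^\circ)$.

Any smaller step size is covered by enlarging $L$. All proofs are in the Appendix.

### 4.1. Consensus of the samples and gradient estimates

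**Theorem 1.** *Under Assumptions 1–2, initialization takes $O(T_0)$ rounds. A query $(w,\tau)$ then gives all agents the same vector $\hat g$, with $\|\hat g-\nabla E(w)\|\le\tau$, in*

$$O\Big(\log\big(2+\sqrt d\,(\sqrt L+L_{\rm loc}\|w-w^\circ\|)/\tau\big)\Big)$$

*phases. All agents hold the same iterate $w_k$ for every $k$.*

The guarantees below therefore concern each agent's own sample.

### 4.2. Convergence of the posterior

**Theorem 2.** *Under Assumptions 1–3, the agents can execute (3)–(4) exactly, so that*

$$F(p(w_k))\le(1+\alpha\rho)^{-2k}F(p(w_0)),\tag{7}$$

*in each of the following settings.*

*(a) Under Condition 1, $F(p(w_0))\le4e^\Lambda$. Drawing $w_0$ and each later iteration take $O(T\Lambda^3)$ expected rounds at width $d\log 2d$.*

*(b) Suppose the agents have only unbiased mini-batch gradients $\hat g_i$, and know $G_0$ and $\hat L\ge L$ with $n\|\hat g_i(w)\|\le G_0+\hat L\|w-w^\circ\|$ for all batches. Let $w_0\sim\mathcal N(w^\circ,I/(2\hat L))$ and*

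$$\alpha\le\frac{c\rho^2}{d\hat L^2(\hat Ld+G_0^2)}$$

*for a small absolute constant $c$. Each iteration takes, in expectation, $O(1)$ mini-batch gradients per agent and $O(T\log2d)$ rounds at width $1$.*

Bhar et al. assume a Lipschitz gradient for each data point. Since there are finitely many batches, the constants in (b) then exist for every batch size. In both settings, (7) replaces the last two terms of (1) by zero.

**Corollary 3.** *Under Assumptions 1–3 and Condition 1, every agent reaches $F\le\epsilon\in(0,1)$ in $O\big(T_0+T\kappa\Lambda^3(\Lambda+\log(1/\epsilon))\big)$ expected rounds.*

### 4.3. Exact sampling in finite time

**Theorem 4.** *Under Assumptions 1–3, with full local gradients, GT-DES stops almost surely and gives all agents a common point whose law is exactly $p^*$. It has width $d\log2d$ and uses*

$$O(T_0+T\kappa d\Lambda^5)$$

*expected rounds. If $E$ is $\rho$-strongly convex, then $O(T_0+T\kappa\Lambda^3)$ expected rounds suffice at width $\kappa^4d\log(2\kappa d)$.*

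### 4.4. Comparison of GT-DES with GT-DULA and Discussion

The table uses plain gossip and omits logarithms other than $\log(1/\epsilon)$. The GT-DULA column gives the bounds stated by Bhar et al., with $\kappa_1=nL_1/\rho$. One can always take $\kappa\le\kappa_1$.

| | GT-DULA | GT-DES |
|---|---|---|
| Consensus bias | $\alpha n^2d/(\beta\lambda_2)^2$ | $0$ |
| KL bias | $\alpha\rho\,nd\kappa_1^2/(\beta\lambda_2)^2$ | $0$ |
| Rounds to $F\le\epsilon$ | $\dfrac{nd\kappa_1^2\log(1/\epsilon)}{(\beta\lambda_2)^2\epsilon}$ | $\dfrac{\kappa\log(1/\epsilon)}{\beta\lambda_2}$ |
| Rounds to $F=0$ | not attained | $\kappa d/(\beta\lambda_2)$ |
| Width | $1$ | $d$ |

Restricting GT-DES to width $1$ multiplies its rounds by $O(d\log 2d)$. Its bound for $F\le\epsilon$ then still improves the dependence on $n$, $\kappa$, $\beta\lambda_2$ and $\epsilon$, and matches that on $d$ up to logarithms.

The results have limits. Running times are bounded in expectation, and aborting a long run can introduce bias. Mini-batches are covered only by Theorem 2(b), whose step size depends on heterogeneity. At a fixed positive error, centralized approximate samplers use fewer gradients. Our constants are large, and we report no simulations.

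## 5. Conclusions

Smoothness and LSI suffice for a network to sample its posterior exactly at polynomial expected cost, using only inexact gradient tracking. We do not know whether the factor $d$ separating Theorem 4 from Corollary 3 is necessary without convexity.

# Appendix

Translate and rescale so that $w^\circ=0$ and $L=1$. Then $\rho=1/\kappa$ and, except in Theorem 2(b), $\alpha=1/2$. Write $|\cdot|$ for the Euclidean norm, $\xi$ for a standard Gaussian vector, and $U=-\log p^*$. Cost means expected number of phases. At width $N$, up to $N$ queries run together.

Every subroutine uses fresh common randomness. Its output law and cost bound hold conditionally on the past, whichever answers within tolerance the queries return. Subroutines can therefore be composed, and Wald's identity bounds the cost of repeated trials.

We use the Chernoff bound $\mathbb P(|\xi|^2>t)\le2^{d/2}e^{-t/4}$. Also, given $|\xi|^2>t\ge2d$, the excess $|\xi|^2-t$ is dominated by an exponential variable of mean $4$, because the log-density of $|\xi|^2$ has slope at most $-1/4$ there. We cite three results.

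**(F1)** (Chen et al., 2022, Theorem 3.) Under Assumption 3, the chain (3)–(4) satisfies (7) for every $\alpha>0$. It also satisfies $\mathcal R(p(w_k))\le(1+\alpha\rho)^{-k}\mathcal R(p(w_0))$, where $\mathcal R(p)=\log\int p^2/p^*$.

**(F2)** Assumption 3 implies $W_2^2(p,p^*)\le2F(p)/\rho$ (Otto and Villani, 2000). It also implies the Poincaré inequality, and hence $\mathrm{Cov}(p^*)\preceq I/\rho$.

**(F3)** (Huber, 2016.) Given $C>1$, $\varepsilon\in(0,1)$ and a coin of unknown bias $p\le(1-\varepsilon)/C$, one can flip a coin of bias $Cp$ using at most $9.5C/\varepsilon$ flips in expectation.

Lemmas 5–7, proved at the end, use only Theorem 1 and these facts.

## Proof of Theorem 1

The matrix of a phase is $\frac12\mathbf 1\mathbf 1^\top/n$ plus half a stochastic matrix. It therefore halves the spread, and it preserves the mean. The initial spread is at most $2\zeta$, which gives the initialization cost.

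The vectors (2) have mean $\nabla E(w)$ and spread at most $1+2L_{\rm loc}|w|$. Each coordinate of the mean lies between the corresponding minimum and maximum. This proves the error and phase bounds.

Every decision is a function of flooded values and common random numbers, so all agents hold the same iterate. ∎

In particular, a query costs $O(\Lambda+\log(1+|w|)+\log(1+1/\tau))$.

## Proof of Theorem 2

By (F1), it suffices to implement (4) exactly and bound the cost.

**(a)** The potential $E(w)+|w-y|^2$ is $1$-strongly convex and $3$-smooth. Lemma 7 with $K=3$ draws from it at cost $O((\Lambda+\log(1+|y|))^3)$.

For $y=0$, its minimizer $w^*$ satisfies $|w^*|\le|\nabla E(0)|$, and integration by parts gives $\mathbb E|w_0-w^*|^2\le d$. By the LSI,

$$F(p(w_0))\le\tfrac\kappa2\,\mathbb E|2w_0|^2\le4\kappa(d+|\nabla E(0)|^2)\le4e^\Lambda.$$

Now consider any initial law with $F\le e^{O(\Lambda)}$. By (7) and Lemma 5(c), $\mathbb E|y_k|\le e^{O(\Lambda)}$ for all $k$. Markov's inequality gives $\mathbb E\log^3(1+|y_k|)=O(\Lambda^3)$. Hence

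$$\text{each iteration costs }O(\Lambda^3)\text{ whenever the initial law has }F\le e^{O(\Lambda)}.\tag{8}$$

**(b)** We use rejection sampling from stochastic gradients as in Chen et al. (2026b), with a deterministic envelope in place of clipping. For this part, take $L=\hat L=1$ and put $A=\kappa(d+G_0^2)$. The step size condition reads $\alpha d\le c/(\kappa A)$.

Given $y$, let $G=G_0+|y|$ and $\hat g=\sum_i\hat g_i$. For all batches and all $s\in[0,1]$,

$$|\hat g(y+s\delta)\cdot\delta|\le(G+|\delta|)|\delta|\le h:=\frac{|\delta|^2}{4\alpha d}+2\alpha dG^2.$$

Propose $\delta\sim\mathcal N(0,\alpha(1-\frac1{2d})^{-1}I)$. Draw a unit-rate Poisson process on $[0,1]\times[0,2h]$, with fresh batches at each point. Reject if some point $(s,u)$ has $u<h+\hat g(y+s\delta)\cdot\delta$. By unbiasedness, the acceptance probability is

$$\exp(-h-E(y+\delta)+E(y))\ge e^{-2h}.$$

Multiplying by the proposal density shows that an accepted $y+\delta$ has law (4).

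To make a comparison, the agents gossip the vectors $n\hat g_i$. After $t$ phases, the inner product is certified to within $2^{1-t}\sqrt d\,h$. Since $u$ is uniform on $[0,2h]$, a comparison costs $O(\log2d)$.

We have $\mathbb E[2h\,|\,y]\le1+4\alpha dG^2$. By Jensen's inequality, the expected numbers of trials and of Poisson points, given $y$, are at most $\exp(1+8\alpha dG^2)$. It remains to bound the mean of this quantity.

Since $|\nabla E(0)|\le G_0$, smoothness and Lemma 5(a) give

$$p(w_0)/p^*\le\sup_w\exp\big(U(0)+G_0|w|-|w|^2/2\big)\le e^{O(A)}.$$

The chain preserves $p^*$, so this bound holds at every iteration. Lemma 5(a) then gives $\mathbb Ee^{|w_k|^2/(8\kappa)}\le e^{O(A)}$. By Jensen's inequality, $\mathbb Ee^{24\alpha d|w_k|^2}\le e^{O(\alpha d\kappa A)}=O(1)$. Finally, $G^2\le3(G_0^2+|w_k|^2+\alpha|\xi_k|^2)$, so $\mathbb Ee^{8\alpha dG^2}=O(1)$. ∎

## Proof of Corollary 3

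Since $(1+\frac1{2\kappa})^2\ge e^{1/(2\kappa)}$, it suffices to take $k\ge2\kappa\log(F_0/\epsilon)$, where $F_0=4\kappa(d+|\nabla E(0)|^2)$. One query determines $F_0$ up to a constant factor. Apply Theorem 2(a). ∎

## Proof of Theorem 4

The strongly convex case is Lemma 7 with $\lambda=0$, $y=0$ and $K=\kappa$. We treat the general case.

**Step 1: a good anchor.** Integration by parts gives $\mathbb E_{p^*}|\nabla E|^2=\mathbb E_{p^*}\Delta E\le d$. Run the chain long enough that $F\le1/8$. By the Markov and Pinsker inequalities, the iterate has $|\nabla E|\le2\sqrt d$ with probability at least $1/2$. Query it with tolerance $\sqrt d/2$. Keep it if the answer has norm at most $2.5\sqrt d$, and otherwise restart. This costs $O(\kappa\Lambda^4)$.

The kept point has $|\nabla E|\le3\sqrt d$, and by Lemma 5(b) its norm is at most $e^{O(\Lambda)}$. Moving the anchor there costs $O(\Lambda)$ and increases $\Lambda$ by at most a constant factor. Take it as the origin. Lemma 5(a) now gives

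$$U(0)\le15\kappa d,\qquad U(x)\ge\max\Big\{0,\frac{|x|^2}{4\kappa}-13\kappa d\Big\}.\tag{9}$$

**Step 2: the kernel $Q$.** Let $\mathbb B$ be the centered ball of radius $R_1=20\kappa\sqrt d$. To *observe* a point $x$, form $y=x+\xi/\sqrt2$ and report $z=y$ if $y\in\mathbb B$, or the symbol $z=\dagger$ otherwise. Let $\nu$ be the law of $z$ when $x\sim p^*$. Define

$$s_z(x)=e^{-|x-z|^2}\ \ (z\in\mathbb B),\qquad s_\dagger(x)=\mathbb P(x+\xi/\sqrt2\notin\mathbb B),$$

$$b(z)=\int s_z\,dp^*,\qquad r_z=s_z/b(z).$$

The law of $x$ given $z$ is $r_zp^*$. Also $\nu(dz)=\pi^{-d/2}b(z)\,dz$ on $\mathbb B$ and $\nu(\dagger)=b(\dagger)$, so

$$\int\frac{\nu(dz)}{b(z)}\le(2R_1)^d+1.\tag{10}$$

By Jensen's inequality and smoothness, the density of $y$ is at least $e^{-U(y)-d/4}$. For $|y|\le2R_1$, this is at least $e^{-1000\kappa^2d}$, because $U(y)\le U(0)+3\sqrt d|y|+|y|^2/2$. The shell $R_1<|y|\le2R_1$ has volume at least one. Therefore

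$$r_z\le1/b(z)\le e^{1000\kappa^2d}\quad\text{for every }z\text{, including }\dagger.\tag{11}$$

Let $P$ be the kernel (3)–(4) and $m=\lceil3\kappa\log(5000\kappa^2d)\rceil$. A step of $Q$ from $z$ draws $x\sim r_zp^*$, applies $P^{2m}$, and observes the result. This preserves $\nu$.

The kernel $P$ is self-adjoint on $L^2(p^*)$, being a marginal of a two-block Gibbs sampler. So $Q$ has density

$$q(z,z')=\langle P^mr_z,P^mr_{z'}\rangle_{L^2(p^*)}$$

with respect to $\nu$. By (F1) and (11), $\log\|P^mr_z\|^2\le1000\kappa^2d\,e^{-m/(3\kappa)}\le1/5$. Cauchy–Schwarz gives $q\le e^{1/5}<5/4$.

Thus (5) and (6) hold. Start from $z=0$, run the mixture (6), and finally draw $x\sim r_zp^*$. The last $z$ has law $\nu$, so the output has law $p^*$. It remains to implement these operations.

**Step 3: drawing from $r_zp^*$.** Denote the cost by $C(z)$. For $z\in\mathbb B$ this is the draw (4), so $C(z)=O(\Lambda^3)$.

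For $z=\dagger$, propose a pair $x\sim\mathcal N(0,2\kappa I)$, $y=x+\xi/\sqrt2$, conditioned on $y\notin\mathbb B$. This law is explicit: draw $y$ from a Gaussian conditioned on its radius, then draw $x$ given $y$. Accept with probability $e^{-\mu}$, where

$$\mu=E(x)-E(0)-|x|^2/(4\kappa)+30\kappa d.$$

By (9), $\mu\ge2$, so Lemma 6 applies. An accepted $x$ has law $r_\dagger p^*$.

The conditioning event has probability $\gamma\le2^{d/2}e^{-40\kappa d}$. The acceptance rate is therefore

$$(4\pi\kappa)^{-d/2}e^{U(0)-30\kappa d}\,b(\dagger)/\gamma\ \ge\ e^{8\kappa d}\,b(\dagger).$$

A trial costs $\mathrm{poly}(\kappa d)\Lambda$, so $C(\dagger)=O(\Lambda/b(\dagger))$.

After any step of $Q$ or $\bar Q$, the state has density at most $3$ with respect to $\nu$. Hence, in either branch and at every step,

$$\mathbb E\,C(z)=O(\Lambda^3).\tag{12}$$

By (8), (11) and (12), a step of $Q$ costs $O(m\Lambda^3)=O(\kappa\Lambda^4)$.

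**Step 4: a slow exact sampler.** By (9), the minimizers of $U$ lie in $\mathbb B$. By (F2) and the maximum entropy property of Gaussians,

$$\min U\le\mathbb E_{p^*}U\le\tfrac d2\log(2\pi e\kappa).$$

Use Lemma 6 to estimate $E(\cdot)-E(0)$ within $1$ at all integer points of $[-R_1-1,R_1+1]^d$. Let $x^\circ$ have the smallest estimate. Some integer point is within $\sqrt d/2$ of a minimizer, so

$$U(x^\circ)\le\min U+d/8+2\le d(4+\log\kappa).$$

Also, (9) gives $U(x)\ge U(x)/\kappa\ge|x|^2/(4\kappa^2)-13d$. Propose $x\sim\mathcal N(0,2\kappa^2I)$ and accept with probability $e^{-\mu}$, where

$$\mu=E(x)-E(x^\circ)-|x|^2/(4\kappa^2)+d(19+\log\kappa)\ge2.$$

An accepted point has law $p^*$, and the acceptance rate is at least $(4\pi\kappa^2)^{-d/2}e^{-d(19+\log\kappa)}$. So $p^*$, and hence $\nu$, can be sampled at cost $(2\kappa d)^{O(d)}\Lambda$.

**Step 5: a step of $\bar Q$.** Given $x$, the agents can flip a coin of bias $s_{z'}(x)$ directly. Taking $x$ from Step 4 gives a coin of bias $b(z')$. Taking $x\sim(r_zp^*)P^{2m}$ gives a coin of bias $b(z')q(z,z')$.

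Choose one of these two coins uniformly, flip it, and repeat until heads appears. This is the two-coin method of Gonçalves et al. (2017). It takes at most $2/b(z')$ expected flips, and the second coin wins with probability

$$p=\frac{q(z,z')}{1+q(z,z')}\le\frac59.$$

By (F3), $O(1)$ expected repetitions give a coin of bias $5p/3\le25/27$. Draw $t\ge1$ with probability $\frac23(\frac35)^t$, and flip $t$ such coins. They are all heads with probability

$$\tfrac23\sum_{t\ge1}p^t=\tfrac23\,q(z,z').$$

To sample $\bar Q(z,\cdot)$, propose $z'\sim\nu$ and accept unless all these coins are heads. The accepted measure is $(1-\frac23q(z,z'))\nu(dz')=\frac13\bar Q(z,dz')$, so three trials are needed on average. By (10), a trial uses $O((2R_1)^d)$ expected flips of the two basic coins. With (12), a step of $\bar Q$ costs at most $(2\kappa d)^{C_0d}\Lambda^4$ for an absolute constant $C_0$.

**Step 6: total cost.** Let $M$ be the least odd integer with $2^M\ge(2\kappa d)^{C_0d}$. Then $M=O(d\Lambda)$, and the total cost is

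$$O(M\kappa\Lambda^4)+2^{-M}M(2\kappa d)^{C_0d}\Lambda^4=O(\kappa d\Lambda^5).\qquad∎$$

## Useful Lemmas

**Lemma 5.** *Let $A(x)=\frac\kappa2(|\nabla E(x)|+2\sqrt d)^2$. Then:*

*(a) $U(0)\le A(0)+2d$ and $U(x)\ge\max\{0,|x|^2/(4\kappa)-A(0)\}$.*

*(b) $|x|^2\le4\kappa(A(x)+A(0))$.*

*(c) Every law $p$ satisfies $(\mathbb E_p|w|^2)^{1/2}\le\sqrt d+\sqrt{2\kappa F(p)}+\sqrt{2\kappa A(0)}$.*

*Proof.* Let $\gamma_x=\mathcal N(x,I)$. Smoothness gives $|\mathbb EU(x+\xi)-U(x)|\le d/2$. Subtracting the entropy of $\gamma_x$ yields

$$0\le F(\gamma_x)\le U(x)\le F(\gamma_x)+2d.$$

The LSI gives $F(\gamma_x)\le\frac\kappa2\mathbb E|\nabla E(x+\xi)-\xi|^2\le A(x)$. By (F2),

$$|x|^2=W_2^2(\gamma_x,\gamma_0)\le4\kappa\big(F(\gamma_x)+F(\gamma_0)\big).$$

These inequalities prove (a) and (b). For (c), bound $W_2(p,\gamma_0)$ by the triangle inequality through $p^*$. ∎

The next lemma uses the Poisson coin of Beskos and Roberts (2005).

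**Lemma 6.** *Let $w,w'$ and $c\in\mathbb R$ be known to all agents, and let $\mu=c+E(w)-E(w')$. The agents can estimate $\mu$ within $1$. If $\mu\ge2$, they can flip a coin of bias exactly $e^{-\mu}$. At width $N$, the cost is*

$$O\big((1+|w-w'|^2/N)(\Lambda+\log(1+|w|+|w'|))\big).$$

*Proof.* Put $\Delta=w-w'$, $m=\max\{1,\lceil|\Delta|^2\rceil\}$ and

$$H(s)=c+\frac1m\sum_{i=0}^{m-1}\nabla E\Big(w'+\frac{i+s}m\Delta\Big)\cdot\Delta.$$

Then $H$ is $1$-Lipschitz on $[0,1]$ and $\int_0^1H=\mu$. Use $m$ queries to find $\hat\mu$ within $1/2$ of $H(1/2)$. It follows that $|\hat\mu-\mu|\le1$ and that $\phi=H-\hat\mu+1$ takes values in $[0,2]$. Moreover,

$$e^{-\mu}=e^{-(\hat\mu-1)}e^{-\int\phi}.$$

If $\mu\ge2$, the first factor is a known probability. The second is the probability that a unit-rate Poisson process on $[0,1]\times[0,2]$ has no point below the graph of $\phi$.

At each Poisson point, evaluate $\phi$ to accuracy $2^{-p}$ for $p=1,2,\dots$ until the comparison is decided. Level $p$ is insufficient with probability $O(2^{-p})$. Summing the costs from Theorem 1 finishes the proof. ∎

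**Lemma 7.** *Let $W(w)=E(w)+\lambda|w-y|^2$ with $\lambda\in\{0,1\}$, and put $L_W=1+2\lambda$. Suppose $W$ is $(L_W/K)$-strongly convex, with $K\in\{3,\kappa\}$. The agents can draw exactly from the density proportional to $e^{-W}$ at width $K^4d\log(2Kd)$ and cost $O(K\ell^3)$, where $\ell=\Lambda+\log(1+|y|)$.*

The proof uses coupling from the past (Propp and Wilson, 1996) for a Hamiltonian chain. Rounding to force coalescence appears in Neal (2002) and Leigh and Northrop (2022). The acceptance rule follows Peters and de With (2012), and the contraction estimate adapts Chen and Vempala (2019). Parallel Picard iteration is used in Shen and Lee (2019), and refining bounds until a decision is certain is classical (Devroye, 1986).

*Proof.* **Step 1: centering.** Starting from $c_0=y$, iterate $c_{t+1}=c_t-\hat g_t/L_W$, where $\hat g_t$ is within $1/(8K)$ of $\nabla W(c_t)$. Stop when $|\hat g_t|\le1/2$. An exact gradient step contracts by $1-1/K$. So, with $c^*$ the minimizer,

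$$|\hat g_t|\le L_W(1-1/K)^t|y-c^*|+1/4,\qquad|y-c^*|\le K|\nabla E(y)|.$$

The iteration stops after $O(K\ell)$ queries of cost $O(\ell)$ each, at a point $c$ with $\log(1+|c|)=O(\ell)$. The function $V(x)=W(c+x/\sqrt{L_W})$ is $1$-smooth and $(1/K)$-strongly convex, with $|\nabla V(0)|\le1$. It suffices to sample proportionally to $f=e^{V(0)-V}$.

Set

$$r=10\sqrt{Kd},\qquad R=28Kr,\qquad a_1=\frac1{64R\sqrt d},\qquad\delta=\frac{a_1}{16d},$$

$$J=1+\lceil14K\log(2R/\delta)\rceil,\qquad a_0=\frac{\delta}{28J\sqrt d},\qquad N=\lceil16JR^2\rceil,\qquad\theta=\frac1{2N}.$$

Then $J=O(K\log2Kd)$, $J\le270(Kd)^2$ and $N=O(K^4d\log2Kd)$. Let $B$ be the centered ball of radius $R$. We first sample proportionally to $f1_B$.

**Step 2: an invariant move.** A move of mesh $a\in\{a_0,a_1\}$ from $x\in B$ draws three independent objects: $e$ uniform on $[-a/2,a/2]^d$, a standard Gaussian $v$, and a uniformly shifted copy of $a\mathbb Z^d$. Put $x_{-1}=x$, $x_0=x+e$ and $v_0=v$. For $1\le j\le N$, take the leapfrog step

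$$z_j=x_{j-1}+\tfrac\theta2v_{j-1},\qquad g_j=\nabla V(z_j),\qquad v_j=v_{j-1}-\theta g_j,\qquad x_j=z_j+\tfrac\theta2v_j.$$

The proposal $x_{N+1}$ is the lattice point nearest to $x_N$. With $t_j=(j-\frac12)\theta$, we have $z_j=Z(t_j)$ and $x_j=Z(j\theta)$, where

$$Z(t)=x_0+tv-\theta\sum_{i=1}^N(t-t_i)_+\,g_i,\qquad0\le t\le\tfrac12.\tag{13}$$

The weights in (13) are at most $\omega_i=\theta(\frac12-t_i)$, and $\sum_i\omega_i=1/8$.

Put $g_0=g_{N+1}=0$. For $0\le j\le N+1$ and $s\in[0,1]$, define

$$\psi_j(s)=\big(\nabla V(x_{j-1}+s(x_j-x_{j-1}))-g_j\big)\cdot(x_j-x_{j-1}).$$

For $1\le j\le N$ we have $\frac12|v_j|^2-\frac12|v_{j-1}|^2=-g_j\cdot(x_j-x_{j-1})$. Hence

$$\sum_j\int_0^1\psi_j=V(x_{N+1})+\tfrac12|v_N|^2-V(x)-\tfrac12|v|^2.\tag{14}$$

Let $S=R+2+|v|$. From (13) and $|\nabla V(z)|\le1+|z|$, we get $\max_j|g_j|\le8S/7$ and $\max_j|v_j|\le2S$. Thus $x_{j-1}$ and $x_j$ lie within $\theta S$ of $z_j$. The first and last segments have length at most $a\sqrt d/2$, and $|\nabla V|\le2S$ on them. So $|\psi_j|\le h_j$, where

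$$h_j=\frac{S^2}{2N^2}\quad(1\le j\le N),\qquad h_0=h_{N+1}=Sa\sqrt d.$$

Draw a unit-rate Poisson process on $\bigcup_j\{j\}\times[0,1]\times[0,h_j]$. This region does not depend on $x$. Accept if $x_{N+1}\in B$ and no point $(j,s,u)$ has $u<\psi_j(s)$; otherwise stay at $x$. The acceptance probability is $1_B(x_{N+1})\exp(-\sum_j\int\psi_j^+)$.

The rounding error $e'=x_{N+1}-x_N$ is uniform on the cube and independent of $(x,e,v)$. The map

$$(x,e,v,e')\mapsto(x_{N+1},-e',-v_N,-e)$$

is a volume-preserving involution. It reverses the path and replaces $\psi_j(s)$ by $-\psi_{N+1-j}(1-s)$. By (14), the move satisfies detailed balance for $f1_B$.

**Step 3: contraction.** Consider two leapfrog paths with the same $v$ whose starting points differ by $\Delta_0$. Let $\Delta_j$ and $\Gamma_j$ be the differences of their $z_j$ and $g_j$. Put

$$\Sigma=\sum_j\omega_j\Gamma_j\cdot\Delta_j,\qquad\eta=\sum_j\omega_j|\Gamma_j|.$$

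Co-coercivity gives $|\Gamma_j|^2\le\Gamma_j\cdot\Delta_j$, so $\eta^2\le\Sigma/8$. By (13), $|\Delta_j-\Delta_0|\le\eta$. Hence $\eta\le(|\Delta_0|+\eta)/8$, which gives $|\Delta_j|\ge\frac67|\Delta_0|$. Strong convexity then yields $\Sigma\ge\frac{36}{49}|\Delta_0|^2/(8K)$. The squared distance between the endpoints is

$$\Big|\Delta_0-\sum_j\omega_j\Gamma_j\Big|^2\le|\Delta_0|^2-2\Sigma+3\eta^2\le|\Delta_0|^2-\tfrac{13}8\Sigma\le\Big(1-\frac1{7K}\Big)|\Delta_0|^2.$$

So $x_0\mapsto x_N$ is $(1-\frac1{14K})$-Lipschitz.

If $|v|\le r$, the path from $x_0=0$ ends within $|v|/2+(1+|v|/2)/7\le r$ of the origin. Therefore, from every $x\in B$,

$$|x_{N+1}|\le r+\Big(1-\frac1{14K}\Big)R+1\le R.\tag{15}$$

**Step 4: coalescence.** A *block* is the random map of $B$ formed by $J-1$ moves of mesh $a_0$ followed by one move of mesh $a_1$. Call it *good* if:

1. all its velocities $v$ have norm at most $r$;
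2. all its Poisson processes are empty;
3. in the run from $0$, the final $x_N$ is farther than $\delta$ from the boundary of its lattice cell.

Under the first two conditions, (15) shows that every move is accepted from every starting point. Each rounding increases the distance between two runs by at most $a\sqrt d$. Just before the last rounding, any run is therefore within

$$Re^{-(J-1)/(14K)}+14Ka_0\sqrt d\le\delta$$

of the run from $0$. So a good block is a constant map.

The first condition fails with probability at most $J2^{d/2}e^{-25Kd}\le1/8$. When it holds, $S\le2R$, and the total Poisson mass is at most $2JR^2/N+4R\sqrt d(Ja_0+a_1)\le1/4$. The third condition fails with probability at most $2d\delta/a_1=1/8$. A block is thus good with probability at least $1/2$.

Draw independent blocks $\Phi_1,\Phi_2,\dots$ until the first good one, $\Phi_I$, and return $\Phi_1\circ\dots\circ\Phi_I(0)$. If $X\propto f1_B$ is independent of the blocks, then $\Phi_1\circ\dots\circ\Phi_t(X)$ has the same law as $X$ and equals the output on $\{I\le t\}$. Letting $t\to\infty$ proves exactness.

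**Step 5: executing a move from inexact queries.** At level $p=0,1,\dots$, let $\tau=2^{-p}S$. Suppose all $z_j$ are known within $\tau$. At level $0$, the points $x_0+t_jv$ achieve this.

Query $\nabla V$ at all $N$ approximate points together, with tolerance $\tau$. This gives each $g_j$ within $2\tau$. By (13), it gives the whole path within $\tau/4$, as the next level requires.

If this determines the cell of $x_N$, then $x_{N+1}$ is known exactly. In that case, also query the approximate path at the Poisson points. The two factors of $\psi_j(s)$ have norms at most $2S$ and $S$, and they are known within $4\tau$ and $2\tau$. So $\psi_j(s)$ is known within $16S\tau$. Stop when the cell, the acceptance decision and, where needed, the third condition of Step 4 are all determined.

Level $p$ can be insufficient only in two cases:

- a coordinate of $x_N$ is within $2\tau$ of a cell boundary or of a boundary shifted by $\pm\delta$;
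- a Poisson point has $|u-\psi_j(s)|\le32S\tau$.

Given $v$, these events have probability $O((d/a+NS)S2^{-p})$. The number of levels thus has fourth moment $O(\Lambda^4)$. If there are $n_P$ Poisson points, level $p$ takes $O((1+n_P/N)(\ell+p+\log S))$ phases, and $\mathbb En_P^2=O(1)$. By Cauchy–Schwarz, a move costs $O(\ell^2)$ and a block costs $O(K\ell^3)$, uniformly in the starting point.

Each block is run once from $0$ to test it, and at most once more in the final composition. The input to the second run of block $i$ is determined by the blocks of larger index. It is therefore independent of block $i$ and of the event $\{I\ge i\}$. Since $\mathbb EI\le2$, the total cost is $O(K\ell^3)$.

**Step 6: restoring the tail.** Define

$$f_-(x)=e^{-|x|^2-3},\qquad f_+(x)=e^{K+2-|x|^2/(4K)}.$$

Smoothness and strong convexity give $f_-/f\le e^{-2}$ and $f/f_+\le e^{-2}$, so Lemma 6 flips coins with these biases. The explicit constants $c_-=\int_Bf_-$ and $c_+=\int_{B^c}f_+$ satisfy

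$$c_+\le e^{K+2-R^2/(8K)}(8\pi K)^{d/2}\le\tfrac12e^{-3}\le c_-.$$

Draw $X\propto f1_B$ and return it with probability $c_-/(c_-+c_+)$. Otherwise draw $X'\propto f_+1_{B^c}$ and flip coins of biases $f_-(X)/f(X)$ and $f(X')/f_+(X')$. Return $X'$ if both are heads, and restart if not.

Since $\mathbb E[f_-(X)/f(X)]=c_-/\int_Bf$, one trial returns a point with sub-probability density

$$\frac{c_-}{c_-+c_+}\cdot\frac{f(x)}{\int_Bf}\qquad\text{on all of }\mathbb R^d.$$

The output therefore has the required law, and at most two trials are needed on average. Finally, $|X|^2\le N$ and $\mathbb E|X'|^4=O(N^2)$, so the coins cost $O(\ell)$. ∎
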